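\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks[1]
\setlist{noitemsep,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cT}{\mathcal T}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}

\title{\bfseries Reinforcement Learning with Multi-Step Transition Predictions: Minimax Rates at Every Accuracy}
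\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions of upcoming transitions reduce the amount of a model that has to be learned. For discounted MDPs with $K$-step predictions under block feedback, \citet{lu2026bellman} determined the sample complexity of policy learning up to logarithmic factors. Their guarantee requires a target error $\eps\le1$, although values range up to $H=(1-\gamma)^{-1}$. We show that this restriction reflects a real failure of their plug-in algorithm: for $K=1$ it needs $\Omega(H^3/\eps)$ prediction samples. We then give an algorithm that attains the minimax rates, up to logarithmic factors, for all $\eps\in(0,H]$. For $\eps\le H/\log^8(eH)$, it uses $O(H^3\eps^{-2}\log(|\cU|/\delta))$ samples from each row in the uncovered set $\cU$ and $O(\gamma^{2K}H^2(1-\gamma^K)^{-1}\eps^{-2}\log(|\cS|/\delta))$ prediction samples. We prove lower bounds that match both budgets up to universal constants, logarithms included, with as few as five states. The analysis controls the Jensen gaps of averaged value iterates by their Bellman residuals, and it allows arbitrary continuous prediction laws.
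\end{abstract}

\section{Introduction}
Operators of batteries, fleets, and inventories receive forecasts that cover several future periods. To use a forecast well, they must also know the dynamics that it leaves out and how informative later forecasts will be. Both have to be learned from data, and the amount of data required grows quickly with the planning horizon.

\citet{lu2026bellman} formalize this problem as a discounted Markov decision process (MDP) under \emph{block feedback}. Every $K$ periods, the decision maker receives predicted transition rows for a set $\cA^-$ of covered actions. A learner has $N_1$ samples from each uncovered row and $N_2$ sample predictions. Their algorithm, BF--BOLA, plans in the resulting empirical model. With $H=(1-\gamma)^{-1}$, their main theorem states that
\begin{equation}\label{eq:old}
N_1=\widetilde O\!\left(\frac{H^3}{\eps^2}\right),
\qquad
N_2=\widetilde O\!\left(1+\frac{\gamma^{2K}H^2}{(1-\gamma^K)\eps^2}\right)
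\end{equation}
suffice for an $\eps$-optimal policy when $\eps\le1$.

However, values lie in $[0,H]$, so $\eps\le1$ asks for an error of at most a $1/H$ fraction of the value range. The theorem gives no guarantee until each uncovered row has been sampled about $H^3$ times, even if an error of one percent of that range is acceptable. For ordinary MDPs, the corresponding barrier was removed by leave-one-out arguments, which use the fact that one empirical row influences the solution through one scalar. This fails under block feedback. A transition sample is reused at every phase of every prediction, and a prediction sample is reused at every state.

In this work, we show that this reuse can make empirical planning polynomially suboptimal, and we remove the barrier with a different algorithm.

\subsection{Main Contributions}

\subsubsection{Policy Learning at Every Accuracy}
We propose block-feedback multiscale averaged value iteration (BF--MAVI). It attains the rates \eqref{eq:old} for every $\eps\in(0,H]$ (Theorem~\ref{thm:main}). When $\eps\le H/\log^8(eH)$, each budget contains a single logarithm, and this logarithm does not involve $K$, $H$, or $\eps$. For an error equal to a fixed fraction of the value range, the sufficient number of samples per row falls from $\widetilde O(H^3)$ to $\widetilde O(H)$.

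\subsubsection{Lower Bounds up to Universal Constants}
We prove that both remaining logarithms are necessary (Theorem~\ref{thm:lower}). The prediction-sample bound holds for every $K$ as soon as there are five states, whereas the construction of \citet{lu2026bellman} uses order $K$ states. Only in the window $H/\log^8(eH)<\eps\le H$ do our upper bounds carry an additional factor, and it is $O(\log^8(eH))$.

\subsubsection{A Sample-Size Barrier for Empirical Planning}
When $\gamma^K\ge1/2$, BF--BOLA needs $\Omega(H/((1-\gamma^K)^2\eps))$ prediction samples (Theorem~\ref{thm:barrier}). For $K=1$, the range $\eps\le1$ is therefore the best possible for that algorithm, up to logarithmic factors. The failure is confined to its policy. We show that its \emph{value estimate} has the optimal rate, up to one logarithm, at every sample size (Theorem~\ref{thm:value}).

\subsection{Related Literature}

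\subsubsection{Model-Based RL}
For ordinary MDPs with a generative model, the rate $H^3/\eps^2$ per row goes back to \citet{azar2013minimax}. \citet{agarwal2020model} proved it for the empirical optimal policy when $\eps\le\sqrt H$, and \citet{li2024breaking} reached $\eps\le H$ with a perturbed planner. \citet{zurek2026bracketing} obtained the sharp logarithm on the full range, with a matching lower bound for nonadaptive sampling. These results settle the case $\cA^-=\varnothing$. Theorem~\ref{thm:barrier} shows that their conclusion about empirical planning does not extend to MDPs with predictions.

\subsubsection{Decision Making with Lookahead Information}
\citet{merlis2024lookahead,merlis2026adaptive} studies regret with one-step and batched lookahead, and \citet{pla2026lookahead} treat planning and regret with rolling lookahead. \citet{pla2026exogenous} consider i.i.d.\ contexts observed before acting. With known dynamics, they prove that $\widetilde O(H^3/\eps^2)$ context samples suffice, again for $\eps\le1$. Their iteration draws $\widetilde O(H^2)$ fresh contexts in each of $\widetilde O(H)$ rounds, whatever the accuracy. From \citet{lu2026bellman} we take the model and three ideas: averaging concentration scores over predictions, exploiting the observed current prediction to gain the factor $\gamma^{2K}$, and building hard instances in which the decision maker waits for a revealed success.

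\subsubsection{Variance-Reduced Value Iteration}
Monotone iterates that certify a policy, combined with a reference function that is estimated once, are due to \citet{sidford2018near}. \citet{jin2024truncated} reduced the accuracy-independent cost to $\widetilde O(H^2)$ per row by limiting each update. The closest algorithm to ours is that of \citet{chen2026optimal}, who reach the full accuracy range in ordinary MDPs, up to logarithmic factors. We borrow their dyadic schedule for reusing estimates of value differences. Their iterates are optimistic and step-limited, and the policy is certified by a second sequence. Ours are pessimistic and have no step limit. We take differences of time averages and control them by an entropy version of the total-variance argument of \citet{sobel1982variance} and \citet{azar2013minimax}. The resulting inequality involves only averages along one policy. It therefore tolerates estimation failures on a small set of predictions and accommodates two data sources sampled at different rates.

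\section{Model and Decision Protocol}\label{sec:model}
We recall the setting of \citet{lu2026bellman}. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{Transition Predictions}
Let $(\cS,\cA,P,r,\gamma)$ be a finite MDP with deterministic rewards in $[0,1]$ and $\gamma\in(0,1)$. Fix a block length $K\ge1$ and a covered set $\cA^-\subseteq\cA$, and write
\[
H=\frac1{1-\gamma},\qquad \beta=\gamma^K,\qquad h=1-\beta,\qquad \cU=\cS\times(\cA\setminus\cA^-).
\]
Note that $hH\ge1$. A prediction $\bs$ lists a distribution $\sigma_j(\cdot\mid s,a)$ on $\cS$ for every phase $0\le j<K$, state $s$, and action $a\in\cA^-$.

\begin{assumption}[Prediction process]\label{ass:pred}
\leavevmode
\begin{enumerate}[(a)]
\item At time $bK$, a prediction $\bS_b\sim\mu$ is drawn independently of the past and revealed. Given $\bS_b=\bs$ and the history, action $a$ in state $s$ at time $bK+j$ has next-state law $\sigma_j(\cdot\mid s,a)$ if $a\in\cA^-$, and $P(\cdot\mid s,a)$ otherwise.
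\item Each predicted row has mean $P(\cdot\mid s,a)$ under $\mu$. Under any policy that ignores predictions, the next state has law $P(\cdot\mid S_t,A_t)$ given the past states and actions.
\end{enumerate}
\end{assumption}
Our upper bounds use only (a). All our hard instances satisfy both parts.

\subsection{Decision Making under Block Feedback}
A block-feedback policy $\pi$ maps the current state, prediction, and phase $(s,\bs,j)$ to an action distribution. Its Bayesian value $V^\pi(s)$ is its expected discounted return from $s$, evaluated before the first prediction is drawn. Let $V^*=\sup_\pi V^\pi$. The policy is \emph{$\eps$-optimal} if $\|V^*-V^\pi\|_\infty\le\eps$.

For $v:\cS\to\mathbb R$, let $(\cT^\pi v)(s)$ be the expected discounted reward of one block plus $\beta\,\E v(S_K)$, and let $\cT v=\sup_\pi\cT^\pi v$. Backward induction for each prediction attains this supremum. Both operators are $\beta$-contractions in the infinity norm, their fixed points are $V^\pi$ and $V^*$, and backward induction from $V^*$ gives an optimal policy \citep[Theorem~3.1, its proof, and Corollary~3.1]{lu2026bellman}. These facts use only Assumption~\ref{ass:pred}(a).

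\section{Bellman Residuals under Block Feedback}\label{sec:residual}

\subsection{Nodes and Moves}
We treat the arrival of a prediction as one more transition. A \emph{node} $x$ is either a triple $(s,\bs,j)$ with $0\le j<K$ or a boundary node $s\in\cS$. We identify $(s,\bs,K)$ with $s$. A \emph{move} $e=(x,a)$ has a reward $r_e$, a discount $\gamma_e$, and a next-node law $P_e$.
\begin{itemize}
\item At $(s,\bs,j)$, action $a$ has $r_e=r(s,a)$ and $\gamma_e=\gamma$. It leads to $(s',\bs,j+1)$, with $s'$ drawn as in Assumption~\ref{ass:pred}(a).
\item A boundary node $s$ has a single move, with $r_e=0$ and $\gamma_e=1$. It leads to $(s,\bS,0)$ with $\bS\sim\mu$.
\end{itemize}
We call this the \emph{full system}. Given $v\in[0,H]^{\cS}$, the \emph{frozen system} replaces the boundary move at $s$ by a self-loop with reward $(1-\gamma)v(s)$ and discount $\gamma$. It describes one block with terminal value $v$. In both systems, $0\le r_e\le(1-\gamma_e)H$. Set $\tau_e=hH$ for boundary moves of the full system and $\tau_e=1$ for all other moves.

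Fix a policy $\pi$ and a state $s$. Let $e_0,e_1,\ldots$ be the moves made from $x_0=(s,\bS,0)$ with $\bS\sim\mu$. For bounded measurable functions $f$ on moves and $V$ on nodes, define
\[
G[f]=\E\sum_{t\ge0}\Bigl(\prod_{u<t}\gamma_{e_u}\Bigr)f(e_t),
\qquad
\langle V\rangle=\E V(x_0),
\qquad
v^\pi=G[r_e].
\]
Thus $v^\pi=V^\pi(s)$ in the full system and $v^\pi=(\cT^\pi v)(s)$ in the frozen system. The discounted number of moves with $\gamma_e=\gamma$ is $H$, and that of moves with $\gamma_e=1$ is at most $1/h$. Hence
\begin{equation}\label{eq:count}
G[1]\le G[\tau_e]\le2H.
\end{equation}
Define the Bellman residual $R_V(e)=r_e+\gamma_eP_eV-V(x)$ and the \emph{residual cost} $\Phi(V)=G[|R_V|]$, which is convex in $V$. Telescoping gives $G[\gamma_eP_eV-V(x)]=-\langle V\rangle$, and therefore
\begin{equation}\label{eq:tele}
G[R_V]=v^\pi-\langle V\rangle,
\qquad
\Phi(V)=2G[(R_V)_+]+\langle V\rangle-v^\pi .
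\end{equation}

\subsection{Jensen Gaps along a Policy}
Functions with small residual cost cannot fluctuate much along the trajectory. We write $\Var_e$ for variance under $P_e$.

\begin{lemma}[Residual cost controls Jensen gaps]\label{lem:gap}
Let $\varphi$ be convex and differentiable on $[0,H]$, with $\varphi(0)=0$ and $0\le\varphi'\le\lambda$. Put $\Gap_e(X)=P_e\varphi(X)-\varphi(P_eX)$. If $0\le V'\le V\le H$, then
\begin{align}
G[\gamma_e\Gap_e(V-V')]&\le\lambda\bigl(\Phi(V)+\Phi(V')\bigr),\label{eq:gap}\\
G[\gamma_e\Var_e(V)]&\le2H\bigl(H+\Phi(V)\bigr).\label{eq:var}
\end{align}
\end{lemma}
\begin{proof}
Let $X$ take values in $[0,H]$. Convexity gives $\gamma_e\varphi(P_eX)\ge\varphi(\gamma_eP_eX)$, so
\[
\gamma_e\Gap_e(X)\le\bigl[\gamma_eP_e\varphi(X)-\varphi(X(x))\bigr]+\lambda\bigl(X(x)-\gamma_eP_eX\bigr)_+ .
\]
Under $G$, the bracket telescopes to $-\langle\varphi(X)\rangle\le0$. For $X=V-V'$, we have $X(x)-\gamma_eP_eX=R_{V'}-R_V$, which proves \eqref{eq:gap}. For \eqref{eq:var}, take $\varphi(y)=y^2$ and $X=V$, and use $V(x)-\gamma_eP_eV=r_e-R_V$ and $G[r_e]\le H$.
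\end{proof}

\section{Sample-Efficient Learning at Every Accuracy}\label{sec:learning}

\subsection{Sampling Model}
The learner receives $N_1$ draws from $P(\cdot\mid s,a)$ for each $(s,a)\in\cU$ and $N_2$ draws from $\mu$, all independent. It reads each reward once and takes no further samples during deployment. The total budgets of \citet{lu2026bellman} are thus $D_1=|\cU|N_1+|\cS||\cA|$ and $D_2=N_2$. For a failure probability $\delta\in(0,1/4]$, put
\[
L_1=\log(|\cU|/\delta),\qquad L_2=\log(|\cS|/\delta).
\]
All terms that involve $N_1$ or $L_1$ are omitted when $\cU=\varnothing$.

A sample $s'$ from an uncovered row $(s,a)$ supplies a next node $(s',\bs,j+1)$ for every move $((s,\bs,j),a)$ at once. For these moves, set $L_e=L_1$. A sample prediction $\bs$ supplies a next node $(s,\bs,0)$ for every boundary move of the full system. For these moves, set $L_e=L_2$. We call both kinds of moves \emph{sampled}. For all other moves, $P_e$ is known.

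BF--BOLA replaces $P_e$ by the empirical law $\widehat P_e$ on sampled moves and computes the optimal value $\widehat V$ of the resulting full system. For each prediction seen during deployment, it acts greedily for the empirical backward induction with terminal value $\widehat V$.

\subsection{BF--MAVI: Multiscale Averaged Value Iteration}
For an accuracy parameter $\eps\in(0,H]$, let $J=\lceil40\log_2(2H^2/\eps)\rceil$, and let $n$ be the least power of two with
\begin{equation}\label{eq:n}
n\ge\frac{H^3}{J^3\eps^2}+\frac{J^5H^2}{\eps}.
\end{equation}
Since $J\ge40$ and $n\le(2H^2/\eps)^2J^5$, we have $\log_2(2n)\le1+J/20+5\log_2J\le J$.

\subsubsection{Lower-Quantile Estimation}
Let $e$ be a sampled move, $X\ge0$ a function on nodes, and $m\ge0$ an integer. Take $g_e=1352\lceil L_e+4J\rceil$ groups of $m$ fresh samples. In each group, sum $X$ over the sampled next nodes and divide by $m+1$. The \emph{lower-quantile estimate of $P_eX$ with group size $m$} is the $(g_e/26)$-th smallest of these numbers. It equals zero if $m=0$. By an inequality of \citet{feige2006sums}, it underestimates $P_eX$ with high probability, without any knowledge of the scale of $X$.

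\subsubsection{Multiscale Averages}
An epoch starts from a reference $U$ and produces iterates $U=V_1\le V_2\le\cdots\le V_{n+1}\le H$. For $0\le\ell\le\log_2n$ and $1\le i\le n/2^\ell$, define
\[
A_{\ell,i}=2^{-\ell}\sum_{k=(i-1)2^\ell+1}^{i2^\ell}V_k,
\qquad
X_{\ell,i}=A_{\ell,i}-A_{\ell,i-1}\ge0,
\]
with $A_{\ell,0}=U$ and $X_{\ell,0}=0$ for every $\ell\ge0$. The difference $A_{\ell,i}-A_{\ell+1,\lfloor i/2\rfloor}$ equals $X_{\ell,i}/2$ for even $i$ and $X_{\ell,i}+X_{\ell,i-1}/2$ for odd $i$. Summing over $\ell$ with $i=\lfloor k/2^\ell\rfloor$ gives, for $1\le k\le n$,
\begin{equation}\label{eq:decomp}
V_k=U+\sum_{\ell,i}w_{\ell,i}(k)X_{\ell,i},
\qquad w_{\ell,i}(k)\ge0,
\qquad \sum_{k=1}^nw_{\ell,i}(k)\le2^\ell .
\end{equation}
Indeed, an odd index has weight $1$ in at most $2^\ell$ rounds, and an even index has weight $1/2$ in at most $2^{\ell+1}$ rounds. Moreover, $w_{\ell,i}(k)=0$ for $k<i2^\ell$, so only completed averages appear.

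\begin{algorithm}[t]
\caption{Multiscale iteration in the full or frozen system}\label{alg:main}
\begin{algorithmic}[1]
\Statex Each estimate uses a fresh batch from each data source, shared by all moves of that source. On moves with known $P_e$, exact expectations replace the estimates.
\State $U_0\gets0$.
\For{$t=1,\ldots,J$}
\State $U\gets U_{t-1}$ and $V_1\gets U$.
\State If $t<J$, let $u_e$ be the lower-quantile estimate of $P_eU$ with group size $\lfloor Jn/\tau_e\rfloor$.
\State If $t=J$, let $u_e$ be the mean of $U$ over $\lceil H^3L_e/(\tau_e\eps^2)\rceil$ sampled next nodes.
\For{$k=1,\ldots,n$}
\For{each $(\ell,i)$ with $i2^\ell=k$}
\State $\widehat X_{\ell,i}(e)\gets$ lower-quantile estimate of $P_eX_{\ell,i}$ with group size $\lfloor2^\ell/\tau_e\rfloor$.
\EndFor
\State $q_k(e)\gets\min\bigl\{H,\ r_e+\gamma_eu_e+\gamma_e\sum_{\ell,i}w_{\ell,i}(k)\widehat X_{\ell,i}(e)\bigr\}$.
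\State $V_{k+1}(x)\gets\max\{V_k(x),\ \max_aq_k(x,a)\}$.
\EndFor
\State $U_t\gets n^{-1}\sum_{k=1}^nV_k$.
\EndFor
\State Let $\overline Q(e)$ be the largest $q_k(e)$ over all epochs and rounds.
\State \Return $\widehat\pi(x)\in\arg\max_a\overline Q(x,a)$, with ties broken in a fixed order.
\end{algorithmic}
\end{algorithm}

\subsubsection{Offline Learning and Online Adaptation}
For short blocks, $\beta\ge1/2$, BF--MAVI runs Algorithm~\ref{alg:main} in the full system. For long blocks, $\beta<1/2$, it first chooses a terminal value $v$. If $\eps\ge\beta H$, it takes $v=0$. Otherwise, $v$ is the BF--BOLA value computed from $\lceil H^3L_1/\eps^2\rceil$ samples per uncovered row and $\lceil\beta^2H^2L_2/(h\eps^2)\rceil$ predictions. It then runs Algorithm~\ref{alg:main} in the frozen system with new samples.

The iterates are defined on all nodes, but they are never tabulated. Their values at $(\cdot,\bs,\cdot)$ depend only on $\bs$, the transition samples, and the values of earlier iterates at the $|\cS|$ boundary nodes. We store the last two and replay the recursion whenever a prediction is encountered, in training or in deployment. One replay takes $O(K|\cS||\cA|(Jn(|\cS|+J)+N_1))$ arithmetic operations. The method is therefore polynomial in $K$, $|\cS|$, $|\cA|$, $H$, $1/\eps$, and $\log(1/\delta)$, although its online step is more expensive than that of BF--BOLA. The same description shows that all iterates are jointly measurable in $\bs$ and the data.

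\subsection{Sample Complexity Guarantees}

\subsubsection{Policy Learning Guarantees}
\begin{theorem}[Policy Learning at Every Accuracy]\label{thm:main}
Under Assumption~\ref{ass:pred}(a), let $K\ge1$, $\delta\in(0,1/4]$, and $\eps\in(0,H]$, and put
\[
\kappa=1+\frac{\eps}{H}\log^8(eH).
\]
For a universal constant $C_0$, BF--MAVI with parameters $\eps/C_0$ and $\delta/2$ returns an $\eps$-optimal block-feedback policy with probability at least $1-\delta$, using
\[
N_1\le C\kappa\,\frac{\log(|\cU|/\delta)}{(1-\gamma)^3\eps^2},
\qquad
N_2\le C\kappa\,\frac{\gamma^{2K}\log(|\cS|/\delta)}{(1-\gamma)^2(1-\gamma^K)\eps^2}.
\]
If $\gamma^K<1/2$, the bound on $N_2$ holds without the factor $\kappa$.
\end{theorem}
See Appendix~\ref{app:policy} for the proof.

We have $\kappa\le2$ for $\eps\le H/\log^8(eH)$. The factor $\kappa$ is also bounded by a universal constant for $\eps\le1$. Theorem~\ref{thm:main} therefore improves the budgets in Theorem~5.1 of \citet{lu2026bellman} on their own range as well; see Table~\ref{tab:rates}. The additive term in their prediction budget disappears too, since no prediction sample is drawn once $\gamma^KH$ is small compared with $\eps$.

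\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Accuracy & Factor on $H^3/\eps^2$ in $N_1$ & Factor on $\beta^2H^2/(h\eps^2)$ in $N_2$\\
\midrule
\citet{lu2026bellman} & $\eps\le1$ & $\log\frac{K|\cU||\cA|N_2}{\delta}\log(2N_1)$ & $\log\frac{|\cS|}{\delta}\log(2N_2)$\\
Theorem~\ref{thm:main} & $\eps\le H/\log^8(eH)$ & $\log\frac{|\cU|}{\delta}$ & $\log\frac{|\cS|}{\delta}$\\
Theorem~\ref{thm:main} & $\eps\le H$ & $\kappa\log\frac{|\cU|}{\delta}$ & $\kappa\log\frac{|\cS|}{\delta}$\\
Lower bound & see Theorem~\ref{thm:lower} & $\log\frac{|\cU|}{\delta}$ & $\log\frac{|\cS|}{\delta}$\\
\bottomrule
\end{tabular}
\caption{Policy-learning budgets up to universal constants. The first row omits the additive term in $N_2$.}
\label{tab:rates}
\end{table}

\subsubsection{Bayesian Value Estimation Guarantees}
The long-block case relies on the following bound, which has no condition on the sample sizes.

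\begin{theorem}[Value Estimation at Every Sample Size]\label{thm:value}
Under Assumption~\ref{ass:pred}(a), for all $N_1,N_2\ge1$ and $\delta\in(0,1/4]$, the BF--BOLA value satisfies, with probability at least $1-\delta$,
\[
\max_{s\in\cS}|\widehat V(s)-V^*(s)|\le16\sqrt{\frac{H^3L_1}{N_1}+\frac{H^2L_2}{hN_2}} .
\]
\end{theorem}
See Appendix~\ref{app:value} for the proof. This extends Theorem~5.2 of \citet{lu2026bellman} from $\eps\le1$ to all accuracies. It matches the value-estimation lower bounds in their Theorem~5.4 up to the factors $L_1$ and $L_2$.

\subsection{Minimax Lower Bounds and the Plug-In Barrier}

\begin{theorem}[Minimax Lower Bounds]\label{thm:lower}
Fix $\gamma\in[1/2,1)$, $K\ge1$, $\delta\in(0,1/4]$, and sets $\cS,\cA,\cA^-$ with $|\cS|\ge5$ and $|\cA|\ge2$. Suppose that a learner with budgets $(N_1,N_2)$ returns an $\eps$-optimal block-feedback policy with probability at least $1-\delta$ in every model satisfying Assumption~\ref{ass:pred}.
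\begin{enumerate}[(i)]
\item If $\cA^-\ne\cA$ and $\eps\le H/400$, then $N_1\ge cH^3L_1/\eps^2$, even if $\mu$ is known.
\item If $\cA^-\ne\varnothing$ and $\eps\le\beta H/400$, then $N_2\ge c\beta^2H^2L_2/(h\eps^2)$, even if $P$ is known.
\end{enumerate}
\end{theorem}

Each bound holds regardless of the other budget. Whenever $\eps\le H/\log^8(eH)$ and the corresponding part of Theorem~\ref{thm:lower} applies, the budget of BF--MAVI is thus optimal up to a universal constant. Part (i) concerns equal sampling of the uncovered rows, as in the sampling model. It is the analogue of the nonadaptive lower bound of \citet{zurek2026bracketing}.

We finally show that no sharper analysis of BF--BOLA could yield Theorem~\ref{thm:main}.

\begin{theorem}[Sample-Size Barrier for BF--BOLA]\label{thm:barrier}
Let $\gamma^K\ge1/2$ and let $N\ge1$ be an integer. There is a model satisfying Assumption~\ref{ass:pred}, with two actions, full coverage, and $O(N(H+N))$ states, such that for every $1\le N_2\le N$ and every realization of the samples, the BF--BOLA policy $\pi$ satisfies
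\[
\|V^*-V^{\pi}\|_\infty\ge\min\left\{\frac H4,\ \frac{H}{64h(1+hN)}\right\}.
\]
\end{theorem}

For $\eps\le H/256$, take $N=\lfloor H/(128h^2\eps)\rfloor$. The loss then exceeds $\eps$, while $\log|\cS|=O(\log(H^2/\eps))$. Up to logarithmic factors, BF--BOLA therefore needs $\eps/(hH)$ times as many predictions as BF--MAVI. For $K=1$ and $\eps=H/256$, the comparison is $\Omega(H^2)$ against $\widetilde O(H)$. In the hard instance, the state can record the identity of one prediction, and a reward is paid if that prediction recurs. The empirical model makes recurrence look likely, so the policy keeps waiting for a prediction from its training set.

Both theorems are proved in Appendix~\ref{app:lower}.

\section{Conclusion}
The minimax rates for block-feedback policy learning hold across the whole accuracy range, but empirical planning does not attain them. Multiscale averaged value iteration does, and its two budgets are optimal up to universal constants for $\eps\le H/\log^8(eH)$ in the regimes of Theorem~\ref{thm:lower}. We have not optimized the constants or the exponent $8$.

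We leave open whether the factor $\kappa$ is needed when $\eps$ is within a polylogarithmic factor of $H$. It would also be useful to attain the same budgets with a single backward induction per observed prediction.

\appendix
\section*{Appendix Roadmap}
Appendix~\ref{app:value} proves a deviation bound for a fixed function and derives the value guarantee. Appendix~\ref{app:policy} proves the policy guarantee from two lemmas and then supplies their proofs. Appendix~\ref{app:lower} contains the hard instances.

\section{Bayesian Value Estimation}\label{app:value}

\subsection{Deviations of a Fixed Function}
\begin{lemma}\label{lem:dev}
Fix a measurable function $f$ on nodes with values in $[0,2H]$, and let $0<\eta\le1/(2H)$. Form $\widehat P_e$ from $M_1$ samples per uncovered row and $M_2$ predictions, with $\widehat P_e=P_e$ on known moves. Put
\[
\zeta_e=\bigl(|(\widehat P_e-P_e)f|-\eta\Var_e(f)\bigr)_+,
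\qquad
\rho=\frac{HL_1}{M_1}+\frac{L_2}{hM_2},
\]
omitting the second term in the frozen system. With probability at least $1-\delta/2$, we have $G[\zeta_e]\le3\rho/\eta$ for all policies and initial states. In the full system, the same statement holds if the trajectory defining $G$ starts at a boundary node and moves according to $\widehat P$.
\end{lemma}
\begin{proof}
Consider a move with $M$ samples. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,
\[
\E\exp\bigl(\pm\eta M(\widehat P_e-P_e)f-M\eta^2\Var_e(f)\bigr)\le1 .
\]
Hence $\E\exp(\eta M\zeta_e)\le3$. Let $\zeta(\bs,j)$ be the maximum of $\zeta_e$ over the $|\cU|$ sampled moves with prediction $\bs$ and phase $j$. Let $\nu$ be the law of each prediction along the trajectory, which is $\mu$ or its empirical version. In either case, $\nu$ depends on neither the policy nor the transition samples. Define
\[
\bar\zeta=(1-\gamma)\sum_{t\ge0}\gamma^t\int\zeta(\bs,t\bmod K)\,\nu(d\bs).
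\]
Jensen's inequality and Fubini's theorem give $\E\exp(\eta M_1\bar\zeta)\le3|\cU|$. By Markov's inequality, $\eta M_1\bar\zeta\le\log(12|\cU|/\delta)\le3L_1$ with probability at least $1-\delta/4$. Similarly, with probability at least $1-\delta/4$, all $|\cS|$ boundary moves satisfy $\eta M_2\zeta_e\le3L_2$. Uncovered moves contribute at most $H\bar\zeta$ to $G[\zeta_e]$, and the discounted number of sampled boundary moves is at most $1/h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:value}}
We bend $V^*$ slightly, so that a Jensen gap absorbs the variance term in Lemma~\ref{lem:dev}. Take $M_i=N_i$. The claimed bound is $16H\sqrt\rho$, so we may assume $\sqrt\rho\le1/16$. Set $\eta=\sqrt\rho/H$ and $\psi_\pm(y)=y\pm4\eta y^2$. On $[0,H]$, these functions have derivatives in $[1/2,3/2]$ and values in $[0,2H]$.

Extend $V^*$ to all nodes by backward induction, and let $f_\pm=\psi_\pm(V^*)$. Then
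\[
P_ef_\pm=\psi_\pm(P_eV^*)\pm4\eta\Var_e(V^*),
\qquad
\Var_e(f_\pm)\le\tfrac94\Var_e(V^*).
\]
With $\zeta^\pm$ defined from $f_\pm$ as in Lemma~\ref{lem:dev}, it follows that
\[
\widehat P_ef_-\le\psi_-(P_eV^*)+\zeta_e^-,
\qquad
\widehat P_ef_+\ge\psi_+(P_eV^*)-\zeta_e^+ .
\]
For $y\in[0,H]$, the bound $r_e\le(1-\gamma_e)H$ gives
\[
|\psi_\pm(r_e+\gamma_ey)-r_e-\gamma_e\psi_\pm(y)|
=4\eta\bigl|r_e(r_e+2\gamma_ey)-\gamma_e(1-\gamma_e)y^2\bigr|
\le8\eta(1-\gamma_e)H^2 .
\]
We also have $r_e+\gamma_eP_eV^*\le V^*(x)$, with equality for optimal moves. Since $\psi_\pm$ is increasing,
\begin{align*}
r_e+\gamma_e\widehat P_ef_--f_-(x)&\le8\eta(1-\gamma_e)H^2+\zeta_e^-&&\text{for all moves},\\
r_e+\gamma_e\widehat P_ef_+-f_+(x)&\ge-8\eta(1-\gamma_e)H^2-\zeta_e^+&&\text{for optimal moves}.
\end{align*}
Sum these inequalities, with discounts, along trajectories of the empirical system started at the boundary node $s$. Use an empirically optimal policy for the first and a true optimal policy for the second. The discounted sum of $1-\gamma_e$ is one, and $f_-\le V^*\le f_+$. Applying Lemma~\ref{lem:dev} to both functions, we obtain with probability at least $1-\delta$, for all $s$,
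\[
|\widehat V(s)-V^*(s)|\le8\eta H^2+3\rho/\eta=11H\sqrt\rho .
\]
This proves the theorem.\qed

\section{BF--MAVI Policy Learning}\label{app:policy}
For a random variable $X\in[0,H]$ with independent copies $X^1,X^2,\ldots$, define
\[
d_m(X)=\E\Bigl(\E X-\frac{X^1+\cdots+X^m}{m+1}\Bigr)_+ .
\]
For any $T\ge0$, replacing the summands by $X^i\wedge T$ and centering them gives
\begin{equation}\label{eq:dm}
d_m(X)\le\frac{\E X}{m+1}+\E(X-T)_++\sqrt{\frac{\Var(X\wedge T)}{m+1}} .
\end{equation}
A lower-quantile estimate with group size $m$ at move $e$ is \emph{valid} if it lies in $[P_eX-52d_m(X),\,P_eX]$, with $d_m$ computed under $P_e$. Let $F(e)=1$ if some lower-quantile estimate of Algorithm~\ref{alg:main} at $e$ is invalid, and let $F(e)=0$ otherwise. Let $\xi^t_e=u_e-P_eU_{t-1}$ be the reference error in epoch $t$. Both quantities vanish on known moves. The next two lemmas hold in the full and the frozen system.

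\begin{lemma}[Invalid estimates are rarely visited]\label{lem:valid}
With probability at least $1-\delta/4$, we have $HG[F]\le\eps$ for all policies and initial states.
\end{lemma}

\begin{lemma}[One epoch contracts the residual cost]\label{lem:epoch}
On the event of Lemma~\ref{lem:valid}, for every epoch $t$, policy $\pi$, and initial state,
\[
\Phi(U_t)\le\frac{\Phi(U_{t-1})}{4J}+3G[\gamma_e|\xi_e^t|]+2\bigl(\langle U_t\rangle-v^\pi\bigr)_++C\eps .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}
We analyze BF--MAVI with parameters $(\eps,\delta)$ and show that its loss is at most $C\eps$ with probability at least $1-2\delta$. Rescaling the parameters then changes the budgets only by constant factors.

Steps 1--3 concern Algorithm~\ref{alg:main} in either system. We work on the event of Lemma~\ref{lem:valid} and on the event of Lemma~\ref{lem:dev} for the reference batch of epoch $J$. The latter lemma is applied conditionally on all earlier batches, with $f=U_{J-1}$ and $\eta=\eps/(2H^2)$. The batch sizes give $\rho\le2\eps^2/H^2$. Both events hold with probability at least $1-\delta$, and they cover all policies, including $\widehat\pi$.

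Fix the initial state, and let $\pi^*$ be optimal in the system. Define
\[
W(x)=\max_a\overline Q(x,a),
\qquad
\Delta=\bigl(\langle W\rangle-v^{\widehat\pi}\bigr)_+\le H .
\]
By induction, every $V_k$ and every $U_t$ lies between $0$ and $W$. Since $v^{\pi^*}\ge v^{\widehat\pi}$, both $\pi=\pi^*$ and $\pi=\widehat\pi$ satisfy $(\langle U_t\rangle-v^\pi)_+\le\Delta$. For either of these policies, write $a_t=\Phi(U_t)$. Then $a_0=G[r_e]\le H$.

\paragraph{Step 1. Control the early epochs.}
Put $\alpha=\sqrt{H^3/(Jn)}$. By \eqref{eq:n}, $\alpha\le\min\{J\eps,\,H/J^3\}$. For $t<J$, the reference group size $m$ satisfies $m+1\ge Jn/\tau_e$. Taking $T=H$ in \eqref{eq:dm} gives
\[
|\xi_e^t|\le52\left(\frac{H\tau_e}{Jn}+\sqrt{\frac{\tau_e\Var_e(U_{t-1})}{Jn}}\right)+HF(e).
\]
By Cauchy--Schwarz, \eqref{eq:count}, and \eqref{eq:var},
\[
G[\gamma_e|\xi_e^t|]\le C\eps+104\alpha\sqrt{1+a_{t-1}/H}\le C\eps+104\alpha+\frac{104}{J^3}a_{t-1}.
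\]
Since $J\ge40$, Lemma~\ref{lem:epoch} yields $a_t\le a_{t-1}/2+C(\alpha+\eps)+2\Delta$. Iterating, and using $2^{1-J}H\le\eps$, we obtain
\begin{equation}\label{eq:early}
a_{J-1}\le C(\alpha+\eps)+4\Delta .
\end{equation}
In particular, $a_{J-1}\le CH$. Lemma~\ref{lem:dev} and \eqref{eq:var} now give, for both policies,
\begin{equation}\label{eq:last}
G[\gamma_e|\xi_e^J|]\le2\eta H(H+a_{J-1})+3\rho/\eta\le C\eps .
\end{equation}

\paragraph{Step 2. Certify the returned policy.}
Suppose $F(e)=0$. Then $\widehat X_{\ell,i}(e)\le P_eX_{\ell,i}$ in every epoch, and $\xi^t_e\le0$ for $t<J$. By \eqref{eq:decomp} and $V_k\le W$, every $q_k(e)$ is at most $r_e+\gamma_eP_eW+\gamma_e|\xi^J_e|$. The move selected by $\widehat\pi$ at $x$ has $\overline Q(e)=W(x)$. Whether or not $F(e)=0$, this move therefore satisfies
\[
-R_W(e)\le\gamma_e|\xi_e^J|+HF(e).
\]
Applying \eqref{eq:tele} and \eqref{eq:last} along $\widehat\pi$ gives $\Delta\le C\eps$.

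\paragraph{Step 3. Use the last epoch.}
Now \eqref{eq:early} gives $a_{J-1}\le CJ\eps$. The contraction factor $1/(4J)$ in Lemma~\ref{lem:epoch}, together with \eqref{eq:last}, gives $a_J\le C\eps$. Applying \eqref{eq:tele} along $\pi^*$, we conclude that
\begin{equation}\label{eq:system}
v^{\pi^*}-v^{\widehat\pi}=\bigl(v^{\pi^*}-\langle U_J\rangle\bigr)+\bigl(\langle U_J\rangle-v^{\widehat\pi}\bigr)\le a_J+\Delta\le C\eps
\end{equation}
for every initial state.

\paragraph{Step 4. Count the samples.}
Consider one data source, with parameters $\tau$, $L$, and $g\le CJL$. In each epoch, each of the at most $J$ levels uses at most $gn/\tau$ samples. An early reference uses at most $gJn/\tau$. The total is at most
\[
\frac{2gJ^2n}{\tau}+\left\lceil\frac{H^3L}{\tau\eps^2}\right\rceil
\le\frac{CH^3L}{\tau\eps^2}\left(1+\frac{\eps J^8}{H}\right)
\le\frac{C\kappa H^3L}{\tau\eps^2}.
\]
The last inequality holds because $J\le C(\log(eH)+\log(H/\eps))$ and $y\log^8(1/y)$ is bounded on $(0,1]$. We have $\tau=1$ for an uncovered row and $\tau=hH$ for predictions. If $\beta\ge1/2$, then $\beta^2\ge1/4$, and \eqref{eq:system} completes the proof.

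\paragraph{Step 5. Treat long blocks.}
Let $\beta<1/2$. The terminal value satisfies $\beta\|v-V^*\|_\infty\le C\eps$. This is immediate if $\eps\ge\beta H$, and otherwise it holds with probability at least $1-\delta$ by Theorem~\ref{thm:value}. Conditionally on $v$, inequality \eqref{eq:system} in the frozen system reads $\|\cT v-\cT^{\widehat\pi}v\|_\infty\le C\eps$. The identity
\[
V^*-V^{\widehat\pi}=(\cT V^*-\cT v)+(\cT v-\cT^{\widehat\pi}v)+(\cT^{\widehat\pi}v-\cT^{\widehat\pi}V^{\widehat\pi})
\]
and contraction give $(1-\beta)\|V^*-V^{\widehat\pi}\|_\infty\le2\beta\|v-V^*\|_\infty+C\eps\le C\eps$. The frozen system uses no predictions. Computing $v$ uses at most $2H^3L_1/\eps^2$ samples per row and at most $2\beta^2H^2L_2/(h\eps^2)$ predictions.\qed

\subsection{Proof of Lemma~\ref{lem:valid}}
We use the following case of Theorem~1 of \citet{feige2006sums}: if $Y_1,\ldots,Y_m$ are independent nonnegative random variables with mean one, then $\mathbb P(\sum_iY_i<m+1)\ge1/13$.

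Fix a sampled move $e$ and one estimate at $e$. Its target $X$ is determined by earlier batches, on which we condition. Each group statistic is at most $P_eX$ with probability at least $1/13$. This is trivial if $m=0$ or $P_eX=0$, and it follows from Feige's inequality otherwise. By Markov's inequality, the statistic is below $P_eX-52d_m(X)$ with probability at most $1/52$. Applying Hoeffding's inequality to the two counts shows that the $(g_e/26)$-th smallest statistic is invalid with probability at most $2\exp(-g_e/1352)$.

There are at most $2nJ\le J2^J$ estimates at $e$. Hence
\[
\E F(e)\le2J2^J\exp(-L_e-4J)\le2^{-J}\exp(-L_e)/8 .
\]
With probability at least $1-\delta/8$, no boundary move has $F(e)=1$. Let $F(\bs,j)$ be the maximum of $F$ over the sampled moves with prediction $\bs$ and phase $j$. For each fixed $(\bs,j)$, we have $\E F(\bs,j)\le2^{-J}\delta/8$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/8$,
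\[
(1-\gamma)\sum_{t\ge0}\gamma^t\int F(\bs,t\bmod K)\,\mu(d\bs)\le2^{-J}.
\]
Under every policy, each prediction along the trajectory has law $\mu$. On both events, $HG[F]\le H^22^{-J}\le\eps$.\qed

\subsection{Estimating the Increments of a Monotone Sequence}
The iterates have no step limit, so an increment can be large at rare next nodes. We handle such jumps by pooling $p$ consecutive increments in the analysis. From now on, put $\omega=H/n$ and
\[
\varphi(y)=(y+\omega)\log(1+y/\omega)-y,
\qquad
\Gap(X)=\E\varphi(X)-\varphi(\E X).
\]
Then $\varphi(0)=0$, $\varphi'(y)=\log(1+y/\omega)$, and $\varphi''(y)=1/(y+\omega)$. Since $\varphi'(H)=\log(1+n)\le J$, Lemma~\ref{lem:gap} applies with $\lambda=J$.

\begin{lemma}\label{lem:seq}
Let $0\le A_0\le\cdots\le A_{n'}\le H$ be random variables with $n'\le n$, and put $X_i=A_i-A_{i-1}$. For all integers $p\ge1$ and $m\ge0$,
\[
\sum_{i=1}^{n'}d_m(X_i)\le\frac1p\left[\sum_{i=1}^{n'}\Gap(X_i)+\sum_{u=0}^{n'-p}\Gap(A_{u+p}-A_u)\right]+\frac{7p^2H}{m+1}.
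\]
\end{lemma}
\begin{proof}
We first record two facts about a random variable $X\in[0,H]$ with mean $\bar x$:
\begin{align}
\Var(X\wedge T)&\le2(T+\omega)\Gap(X)&&\text{if }T\ge\bar x,\label{eq:body}\\
\E(X-T)_+&\le\Gap(X)&&\text{if }T\ge3\bar x+2\omega.\label{eq:tail}
\end{align}
To prove them, write $\Gap(X)=\E D(X)$ with $D(y)=\varphi(y)-\varphi(\bar x)-\varphi'(\bar x)(y-\bar x)\ge0$. If $T\ge\bar x$, then $D(y)\ge D(y\wedge T)\ge(y\wedge T-\bar x)^2/(2(T+\omega))$, which gives \eqref{eq:body}. If $y\ge T\ge3\bar x+2\omega$, then $D'(y)\ge\log3>1$. Thus $D(y)\ge(y-T)_+$ for all $y\ge0$, which gives \eqref{eq:tail}.

Call $i$ \emph{interior} if $p\le i\le n'-p+1$. Set $T_i=3\E(A_{i+p-1}-A_{i-p})+2\omega$ for interior $i$, and set $T_i=H$ for the at most $2p$ other indices. In both cases $T_i\ge\E X_i$. Each increment enters at most $2p$ of the interior thresholds, and $n'\omega\le H$. Hence
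\begin{equation}\label{eq:thresholds}
\sum_i(T_i+\omega)\le6pH+2pH+3H\le11pH .
\end{equation}
Let $Y_u=A_{u+p}-A_u$ and $T'_u=3\E Y_u+2\omega$. Every interior $i\in\{u+1,\ldots,u+p\}$ has $T_i\ge T'_u$. The map $y\mapsto(y-T'_u)_+$ is superadditive on $[0,\infty)$, so the sum of $(X_i-T_i)_+$ over these indices is at most $(Y_u-T'_u)_+$. Each interior index belongs to exactly $p$ such windows, and $(X_i-T_i)_+=0$ for the other indices. By \eqref{eq:tail},
\[
\sum_i\E(X_i-T_i)_+\le\frac1p\sum_{u=0}^{n'-p}\Gap(Y_u).
\]
By \eqref{eq:body} and the arithmetic--geometric mean inequality,
\[
\sqrt{\frac{\Var(X_i\wedge T_i)}{m+1}}\le\frac{\Gap(X_i)}p+\frac{p(T_i+\omega)}{2(m+1)} .
\]
Substitute the last two bounds into \eqref{eq:dm}, and use \eqref{eq:thresholds} and $\sum_i\E X_i\le H$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:epoch}}
The estimation errors bound the residuals, and the residuals in turn bound the estimation errors with a small coefficient. Write $U=U_{t-1}$, $\xi=\xi^t$, and $\overline\Phi=n^{-1}\sum_{k=1}^n\Phi(V_k)$. At a sampled move, let $d_{\ell,i}(e)$ be $d_m(X_{\ell,i})$ under $P_e$ with $m=\lfloor2^\ell/\tau_e\rfloor$. At a known move, let $d_{\ell,i}(e)=0$.

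\paragraph{Step 1. Bound the positive residuals.}
We have $q_k(e)\le V_{k+1}(x)$, and both $q_k(e)$ and $r_e+\gamma_eP_eV_k$ lie in $[0,H]$. By \eqref{eq:decomp},
\[
(R_{V_k}(e))_+\le V_{k+1}(x)-V_k(x)+\gamma_e|\xi_e|+HF(e)+52\gamma_e\sum_{\ell,i}w_{\ell,i}(k)d_{\ell,i}(e).
\]
Average over $k$. The increments telescope, and the weight bound in \eqref{eq:decomp} gives
\begin{equation}\label{eq:pos}
\frac1n\sum_{k=1}^n(R_{V_k}(e))_+\le\frac Hn+\gamma_e|\xi_e|+HF(e)+52\gamma_e\sum_\ell\frac{2^\ell}n\sum_id_{\ell,i}(e).
\end{equation}

\paragraph{Step 2. Bound the errors at one level.}
Set $p=4000J^2$. Apply Lemma~\ref{lem:seq} under $P_e$ to the sequence $(A_{\ell,i})_i$, noting that $m+1\ge2^\ell/\tau_e$. Multiply by $\gamma_e$ and apply $G$. By \eqref{eq:gap}, each Jensen gap contributes at most $J$ times the sum of the residual costs of its two endpoints. Each $A_{\ell,i}$ is an endpoint of at most four of the differences. Using \eqref{eq:count}, we obtain
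\[
\frac{2^\ell}n\sum_iG[\gamma_ed_{\ell,i}]
\le\frac{4J}p\cdot\frac{2^\ell}n\sum_{i=0}^{n/2^\ell}\Phi(A_{\ell,i})+\frac{14p^2H^2}n
\le\frac{4J}p\left(\overline\Phi+\frac{2^\ell}n\Phi(U)\right)+\frac{14p^2H^2}n .
\]
The second inequality is convexity of $\Phi$. It is the reason for taking differences of averages: every level is controlled by the same quantity $\overline\Phi$.

\paragraph{Step 3. Close the inequality.}
There are at most $J$ levels, and $\sum_\ell2^\ell/n\le2$. By \eqref{eq:n}, $Jp^2H^2/n\le C\eps$. Applying $G$ to \eqref{eq:pos} therefore gives
\[
\frac1n\sum_{k=1}^nG[(R_{V_k})_+]\le0.052\,\overline\Phi+\frac{0.104}J\Phi(U)+G[\gamma_e|\xi_e|]+C\eps .
\]
Average the second identity in \eqref{eq:tele} over $V_1,\ldots,V_n$ and substitute this bound. Since $U_t$ is their average,
\[
0.896\,\overline\Phi\le\frac{0.208}J\Phi(U)+2G[\gamma_e|\xi_e|]+\langle U_t\rangle-v^\pi+C\eps .
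\]
Convexity gives $\Phi(U_t)\le\overline\Phi$, and the lemma follows.\qed

\section{Lower Bounds for Learning}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Testing reduction.}
Suppose that no policy is $\eps$-optimal in two of the models $0,1,\ldots,M$. Let $\mathbb P_i$ be the law of the data and output in model $i$, and let $E_i$ be the event that the output is $\eps$-optimal in that model. These events are disjoint, and $\mathbb P_i(E_i)\ge1-\delta$. Some $i\ge1$ therefore has $\mathbb P_0(E_i)\le\delta/M$. Writing $\kl$ for the Bernoulli divergence, data processing gives
\begin{equation}\label{eq:test}
\KL(\mathbb P_i\Vert\mathbb P_0)\ge\kl\bigl(\mathbb P_i(E_i)\Vert\mathbb P_0(E_i)\bigr)\ge(1-\delta)\log\frac M\delta-\log2\ge\frac14\log\frac M\delta .
\end{equation}
We also use $\kl(y\Vert z)\le(y-z)^2/(z(1-z))$.

Both constructions have $I=\lfloor(|\cS|-3)/2\rfloor\ge|\cS|/6$ pairs of states $(o_i,x_i)$ and three absorbing states $s_+,s_-,s_\circ$. The rewards at $s_+$ and $s_-$ are $1$ and $0$, and any spare state is absorbing with reward $0$. At $o_i$, one fixed action leads to $x_i$ and all others lead to $s_\circ$.

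\paragraph{Environment samples.}
Predictions are deterministic and equal to the base rows. The reward is $0$ at $o_i$ and $1$ at $x_i$. In model $0$, every action at $x_i$ exits to $s_-$ with probability $p_0=1-\gamma$ and otherwise stays. For each $i$ and each uncovered action $a$, model $(i,a)$ lowers the exit probability of $(x_i,a)$ to $p_1=(1-\vartheta)p_0$, where $\vartheta=128\eps/H\le1/2$.

Put $v_k=(1-\gamma+\gamma p_k)^{-1}\in[H/2,H]$ for $k=0,1$. The optimal value at $x_i$ is $v_1$ in the models $(i,a)$ and $v_0$ in all other models, and
\[
v_1-v_0=\gamma(p_0-p_1)v_0v_1\ge\vartheta H/8=16\eps .
\]
Give $s_\circ$ the reward $(v_0+v_1)/(2H)$. A wrong branch at $o_i$ loses at least $\gamma(v_1-v_0)/2\ge4\eps$. An $\eps$-optimal policy thus moves to $x_i$ at phase $0$ with probability at least $3/4$ in the models $(i,a)$, and at most $1/4$ in all other models.

It remains to separate $(i,a)$ from $(i,a')$. Start at $x_i$. In model $(i,a)$, each use of an action other than $a$ at $x_i$ has Bellman gap $\gamma(p_0-p_1)v_1$, and similarly in model $(i,a')$. In both models, the state at time $t$ is $x_i$ with probability at least $(1-p_0)^t$, and a given policy uses the same action distribution there. Its two losses therefore sum to at least
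\[
\gamma(p_0-p_1)v_1\sum_{t\ge0}\gamma^t(1-p_0)^t=v_1-v_0>2\eps .
\]
Thus \eqref{eq:test} applies with $M=I|\cA\setminus\cA^-|\ge|\cU|/6$, for which $\log(M/\delta)\ge L_1/3$. The divergence is at most $N_1\kl(p_1\Vert p_0)\le2N_1\vartheta^2/H$, which proves (i).

\paragraph{Prediction samples.}
Now the reward at $o_i$ and $x_i$ is $1/2$. At $x_i$, one covered action is a gamble that moves to $s_+$ or $s_-$ with equal probabilities. All other actions stay at $x_i$. Predicted rows equal the base rows, except for the gambles at phase $0$. Independently over $i$, the predicted gamble row at $x_i$ is the point mass at $s_+$ with probability $\theta^{(i)}/2$, the point mass at $s_-$ with probability $\theta^{(i)}/2$, and the base row otherwise. Only phase-$0$ rows are random, they have the correct means, and they are independent of the past. Hence Assumption~\ref{ass:pred} holds, with a kernel $P$ that does not depend on the $\theta^{(i)}$.

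Consider the rule that gambles only on a revealed success. For $\theta^{(i)}=\theta$, its Bayesian value at $x_i$ is $H/2+w(\theta)$, where
\[
w(\theta)=\frac\theta2\cdot\frac{\gamma H}2+\Bigl(1-\frac\theta2\Bigr)\beta w(\theta),
\qquad\text{that is,}\qquad
w(\theta)=\frac{\gamma H\theta}{4h+2\beta\theta}\in\Bigl[0,\frac{\gamma H}2\Bigr].
\]
A gamble is worth $H/2+\gamma H/2$ on a revealed success and at most $H/2$ otherwise. The rule is therefore greedy for its own value, and so it is optimal.

Put $\vartheta=400\eps/(\beta H)\le1$, $\theta_0=h/4$, $\theta_1=(1+\vartheta)h/4$, and $w_k=w(\theta_k)$. Model $0$ has $\theta^{(i)}=\theta_0$ for all $i$, and model $i$ raises only $\theta^{(i)}$ to $\theta_1$. Since $4h+2\beta\theta_k\le5h$,
\[
w_1-w_0=\frac{4\gamma Hh(\theta_1-\theta_0)}{(4h+2\beta\theta_0)(4h+2\beta\theta_1)}\ge\frac{H\vartheta}{50}.
\]
Starting from $o_i$, the state $x_i$ is reached only after phase $0$ of the first block. This branch is therefore worth $H/2+\beta w(\theta^{(i)})$, whatever the first prediction is. Give $s_\circ$ the reward $\frac12+\beta(w_0+w_1)/(2\gamma H)\le1$, so that the other branch is worth $H/2+\beta(w_0+w_1)/2$. A wrong branch loses at least $\beta(w_1-w_0)/2\ge4\eps$.

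An $\eps$-optimal policy must thus move from $o_i$ to $x_i$ at phase $0$ with probability at least $3/4$ in model $i$, and at most $1/4$ in any other model. These probabilities are averaged over the first prediction. Any two of the prediction laws are within total variation distance $2(\theta_1-\theta_0)<1/2$, so no policy meets both requirements. We apply \eqref{eq:test} with $M=I$, for which $\log(M/\delta)\ge L_2/3$. The divergence is at most $N_2\kl(\theta_1\Vert\theta_0)\le N_2h\vartheta^2/3$, which proves (ii).\qed

\subsection{Proof of Theorem~\ref{thm:barrier}}
\paragraph{Construction.}
Set
\[
M=\lceil64(H+N)(N+1)\rceil,
\qquad
B=\frac H{8(1+hN)},
\qquad
r_0=\min\Bigl\{\frac12,\frac B{4hH}\Bigr\}.
\]
The states are $o$, tickets $y_1,\ldots,y_M$, and an absorbing state $s_+$ with reward $1$. At $o$, the action \emph{stay} earns $0$ and remains at $o$. The action \emph{leave} earns $r_0$ and moves to a uniformly random ticket. At a ticket, both actions earn $r_0$, move to $s_+$ with probability $1/M$, and otherwise stay.

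A prediction is determined by a uniform label $Z\in\{1,\ldots,M\}$. At phase $0$, it says that \emph{leave} leads from $o$ to $y_Z$, that $y_Z$ moves to $s_+$, and that all other tickets stay. All remaining rows equal the base rows. As in the preceding construction, Assumption~\ref{ass:pred} holds. Let $\mathcal Z$ be the set of training labels. Then $|\mathcal Z|\le N$, and each of its elements has empirical mass at least $1/N$.

\paragraph{The empirical model overvalues $o$.}
In the empirical model, leaving at time $0$ gives a ticket whose label is in $\mathcal Z$. That label recurs with probability at least $1/N$ in each later block. Since $\gamma\ge\beta\ge1/2$ and $r_0\le1/2$,
\[
\widehat V(o)-r_0H\ge(1-r_0)\gamma H\sum_{b\ge1}\frac{\beta^b}N\Bigl(1-\frac1N\Bigr)^{b-1}
=\frac{(1-r_0)\gamma\beta H}{hN+\beta}\ge B .
\]
At any phase, the empirical action value of \emph{stay} at $o$ is at least the value of staying until the block ends. It is thus at least
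\[
\beta\widehat V(o)\ge r_0H-r_0hH+B/2\ge r_0H+B/4 .
\]

\paragraph{The deployed policy waits.}
Suppose that the current prediction has a label outside $\mathcal Z$. At any phase, \emph{leave} then gives a ticket with a label in $\mathcal Z$ with probability at most $N/M$. In the empirical evaluation, any other ticket moves to $s_+$ with probability at most $1/M$ in each subsequent period. The empirical action value of \emph{leave} is therefore at most
\[
r_0H+\frac{H(N+H)}M\le r_0H+\frac B8 .
\]
Hence BF--BOLA stays at $o$ throughout every block whose label is outside $\mathcal Z$. In the true model, each block has a label in $\mathcal Z$ with probability at most $N/M$, so
\[
V^\pi(o)\le H\sum_{b\ge0}\beta^b\frac NM=\frac{HN}{hM}\le\frac{r_0H}2 .
\]
The last inequality holds because $2N/(hr_0)=\max\{4N/h,\,64N(1+hN)\}\le M$. Leaving at once shows that $V^*(o)\ge r_0H$. The loss is at least $r_0H/2$, which is the stated bound.\qed

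\end{document}
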